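# The Exact Computational Limit of Incremental Learning-to-Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a polynomial-time meta algorithm can learn a linear representation of bounded trace for regularized empirical risk minimization. For every convex loss satisfying mild conditions, we determine the smallest attainable excess transfer risk, assuming NP ≠ RP. This threshold is always positive. It equals $(\sqrt5-2)/4$ for Ridge Regression and $1/4$ for the hinge and absolute losses. If the learner may exceed the trace budget by a factor $b$, these values become $(\sqrt{4b^2+1}-2b)/(4b)$ and $1/(4b)$. A one-pass method applied to the usual convex surrogate reaches the threshold for every loss, so no efficient algorithm has a better worst-case guarantee. We also show, unconditionally, that the incremental algorithm of Denevi, Ciliberto, Stamos and Pontil can have excess transfer risk arbitrarily close to 1, which contradicts the bound stated for it.

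## 1 INTRODUCTION

In learning-to-learn (LTL), datasets from past tasks are used to select the algorithm that will be run on future ones [3]. A basic family of candidates is regularized empirical risk minimization with penalty $w^\top D^\dagger w$, where $D$ is positive semidefinite (PSD) and $\operatorname{tr}D\le1/\lambda$. For the square loss, Maurer [12] showed that a minimizer of the average training error nearly minimizes the transfer risk. Denevi, Ciliberto, Stamos and Pontil [6] stated the same guarantee for projected stochastic gradient descent. They asked for lower bounds and for an extension to other losses.

Their analysis needs the training error to be convex in $D$, and derives this from matrix convexity of $A\mapsto A^{-2}$. Both properties fail (Appendix D). Later incremental methods [5, 7, 8] work with convex surrogates, notably the regularized training error of multitask feature learning [1]. Their bounds are expressed through norms of the task predictors, and do not determine how close one can get to the best transfer risk in the class. Other known obstacles are of a different kind. The paper [14] separates the sample complexities of two ways of learning an initialization, and [15] shows that cross-validation for a scalar ridge parameter can have several local minima.

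We determine the best guarantee that is possible in polynomial time, with its exact constant, for every convex loss and every trace budget. The upper and lower bounds come from one object, a joint law of two predictions subject to a $2\times2$ semidefinite constraint. Every run of gradient descent on the surrogate produces such a law, up to its regret. Conversely, every such law can be turned into an NP-hard family of environments with the same two risks. The pattern of turning bad examples for a relaxation into hardness is familiar from Raghavendra's theorem on constraint satisfaction [13]. Here the only complexity-theoretic input is the inapproximability of set cover.

Sec. 2 defines the problem and the threshold, and Sec. 3 recalls the incremental method. Sec. 4 contains the main theorem. Sec. 5 compares it with the online and batch results of [6], and Sec. 6 lists open questions.

## 2 PROBLEM FORMULATION

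Inputs lie in the unit ball of $\mathbb R^d$ and labels in a set $\mathcal Y$. Subdifferentials of the loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ refer to its first argument. We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|$ for the Euclidean or Frobenius norm.

**Assumption 1.**

1. Each $\ell(\cdot,y)$ is convex, $\ell(0,y)\le1$, and the subgradients at $p$ are at most $G(1+|p|)$ in absolute value.
2. For some label $y_0$, zero is not a minimizer of $\ell(\cdot,y_0)$.
3. Each $\ell(\cdot,y)$ is differentiable at every irrational point.

Without item 2, every algorithm in the class returns zero. Item 3 is used only to make the hard instances rational. The assumption covers the square loss with $\mathcal Y=[0,1]$, the hinge and base-2 logistic losses with $\mathcal Y=\{\pm1\}$, and the absolute loss with rational labels in $[0,1]$.

### 2.1 Linear Feature Learning with a Convex Loss

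For a task $\mu$ let $\mathcal R_\mu(w)=\mathbb E_\mu\,\ell(\langle w,x\rangle,y)$. We identify a dataset $Z$ with its empirical distribution. For PSD $D$ define

$$h_D(\mu)=\operatorname*{argmin}_h\ \mathcal R_\mu(D^{1/2}h)+\|h\|^2,\qquad A_D(\mu)=D^{1/2}h_D(\mu).$$

Let $\mathcal F_\mu(D)$ be the minimum value and let $\mathcal L_\mu(D)=\mathcal R_\mu(A_D(\mu))$. Comparison with $h=0$ gives $\mathcal L_\mu(D)+\|h_D(\mu)\|^2\le1$.

Suppose $\mu$ is finitely supported, and put $p=\langle D^{1/2}h,x\rangle$. Then $h$ is optimal if and only if there are multipliers $\alpha\in-\partial\ell(p,y)$, one per atom, such that

$$2h=D^{1/2}g,\qquad g=\mathbb E_\mu[\alpha x].\tag{1}$$

In that case

$$\mathbb E_\mu[\alpha p]=2\|h\|^2=\tfrac12g^\top Dg,\qquad \|g\|\le G_0:=2G+2.\tag{2}$$

For the last bound, convexity gives $\alpha p\le\ell(0,y)-\ell(p,y)\le1$. Since $\mathbb E[\alpha p]\ge0$, we get $\mathbb E|\alpha p|\le2$, and it remains to use $|\alpha|\le2G+|\alpha p|$.

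### 2.2 Learning $D$ in Polynomial Time

An environment $\rho$ is a distribution over tasks. The transfer risk and the future empirical risk are

$$\mathcal E(D)=\mathbb E_{\mu\sim\rho}\mathbb E_{Z\sim\mu^n}\mathcal R_\mu(A_D(Z)),\qquad \hat{\mathcal E}(D)=\mathbb E_{\mu\sim\rho}\mathbb E_{Z\sim\mu^n}\mathcal L_Z(D).$$

Let $\mathfrak D_\lambda=\{D\succeq0:\operatorname{tr}D\le1/\lambda\}$, let $D_*$ minimize $\mathcal E$ on $\mathfrak D_\lambda$, and let $C_\rho=\mathbb E_{\mu\sim\rho}\mathbb E_\mu[xx^\top]$. A meta algorithm receives $\lambda\in(0,1]$ and $T$ independent datasets of size $n$.

Fix constants $b,\kappa\ge1$ and $\Delta\ge0$. A randomized meta algorithm *attains* $(b,\kappa,\Delta)$ if, for every environment and all $n,T$ above a fixed polynomial in $d$ and $1/\lambda$, its output satisfies

$$\hat D\in\mathfrak D_{\lambda/b},\qquad \mathbb E\,\mathcal E(\hat D)\le\kappa\,\mathcal E(D_*)+\Delta.$$

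It is *efficient* if its running time is polynomial in $1/\lambda$ and the length of its input. For this purpose $\lambda$ and the input points are rational, and labels are treated as symbols. The setting of [6] is $b=\kappa=1$.

### 2.3 The Threshold of a Loss

A *$b$-coupling* is a finitely supported random vector $(y,p,q,\alpha,\beta)$, with $\alpha\in-\partial\ell(p,y)$ and $\beta\in-\partial\ell(q,y)$, whose moments

$$P=\mathbb E[\alpha p],\qquad Q=\mathbb E[\beta q],\qquad B=\mathbb E[\beta p]$$

satisfy

$$P\ge0,\qquad Q\ge0,\qquad bB^2\le PQ.\tag{3}$$

One should think of $p$ as the comparator's prediction and of $q$ as the learner's. Put $r_p=\mathbb E\,\ell(p,y)$ and $r_q=\mathbb E\,\ell(q,y)$. The inequality $\ell(p,y)+\alpha p\le1$ and its analogue for $q$ give $r_p+P\le1$ and $r_q+Q\le1$. The *threshold* is

$$\Delta_\ell(b,\kappa)=\sup_{b\text{-couplings}}\ (r_q-\kappa r_p),\qquad \Delta_\ell(b)=\Delta_\ell(b,1).$$

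## 3 ONLINE LEARNING-TO-LEARN WITH THE SURROGATE

The function $\mathcal F_Z$ is convex [1]. Indeed, by Fenchel duality it is a maximum of affine functions of $D$, and $-gg^\top/4$ is a subgradient, with $g$ as in Eq. (1). Projected subgradient descent gives the following method. Up to minor details it is the meta algorithm of [8], and only its analysis is new.

> **Algorithm 1.** Choose any $D^{(1)}\in\mathfrak D_{\lambda/b}$ and set $\gamma_t=\sqrt2\,b/(\lambda G_0^2\sqrt t)$.
>
> For $t=1,\dots,T$, compute $A_{D^{(t)}}(Z_t)$ and its vector $g_t$ from Eq. (1), and update
> $$D^{(t+1)}=\operatorname{proj}_{\mathfrak D_{\lambda/b}}\big(D^{(t)}+\gamma_tg_tg_t^\top\big).$$
>
> Return $\hat D=D^{(t)}$ for a uniformly random $t\le T$.

With reservoir sampling, the method stores two matrices and one dataset. The regret bound for online gradient descent [16] (see also [6, Appendix D.1]), applied to linear functions, gives for every $D\in\mathfrak D_\lambda$

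$$\frac1T\sum_{t=1}^Tg_t^\top\big(bD-D^{(t)}\big)g_t\le R_T:=\frac{2\sqrt2\,bG_0^2}{\lambda\sqrt T}.\tag{4}$$

The method is efficient whenever Eq. (1) can be solved in polynomial time. This is a linear system for the square loss and a convex quadratic program for the hinge and absolute losses. Rounding each iterate to a feasible matrix within distance $T^{-2}$ changes only the constant in Eq. (4).

## 4 THEORETICAL ANALYSIS

**Theorem 1 (Exact Threshold).** *Let Assumption 1 hold and let $b,\kappa\ge1$.*

*(a) There is a constant $C$, depending only on $\ell$, such that Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat D)\le\kappa\,\mathcal E(D_*)+\Delta_\ell(b,\kappa)+\frac{C\kappa b}{\lambda}\left(\frac{\|C_\rho\|_\infty^{1/2}}{\sqrt n}+\frac1{\sqrt T}\right).$$

*Hence it attains $(b,\kappa,\Delta)$ for every $\Delta>\Delta_\ell(b,\kappa)$.*

*(b) If an efficient meta algorithm attains $(b,\kappa,\Delta)$ with $0\le\Delta<\Delta_\ell(b,\kappa)$, then NP = RP.*

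**Proposition 2 (Values of the Threshold).** *Under Assumption 1, the following hold for every $b\ge1$.*

1. *$0<\Delta_\ell(b)\le1/(4b)$.*
2. *For the hinge and absolute losses, $\Delta_\ell(b,\kappa)=1/(4b)$ for every $\kappa\ge1$.*
3. *For the square loss,*
$$\Delta_\ell(b)=\frac{\sqrt{4b^2+1}-2b}{4b},\qquad\text{so that}\qquad\Delta_\ell(1)=\frac{\sqrt5-2}{4}.$$
4. *For the square loss and every $\eta\in(0,1)$, some $b$-coupling has $r_p=\eta^2$ and $r_q=\eta/(4b)$. Hence $\Delta_\ell(b,\kappa)\ge1/(64\kappa b^2)$.*

By item 4, no constant multiplicative factor removes the additive term for Ridge Regression. Proposition 2 is proved in Appendix A. We now state the two results behind Theorem 1, which are proved in Appendices B and C.

### 4.1 Bounding the Empirical Risk

The first result holds for arbitrary sequences of datasets.

**Proposition 3 (Regret up to the Threshold).** *There is a constant $c_0>0$, depending only on $\ell$, such that for all $Z_1,\dots,Z_T$ and all $D\in\mathfrak D_\lambda$,*

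$$\frac1T\sum_{t=1}^T\mathcal L_{Z_t}(D^{(t)})\le\frac\kappa T\sum_{t=1}^T\mathcal L_{Z_t}(D)+\Delta_\ell(b,\kappa)+\frac{\kappa R_T}{c_0}.$$

### 4.2 From Couplings to Hard Environments

We use the following theorem of [4] (see also [2]). *For every constant $c$, given a set cover instance and an integer $k$, it is NP-hard to distinguish the existence of a cover of size at most $k$ from the absence of a cover of size at most $ck$.*

**Proposition 4 (Every Coupling Is Hard).** *Fix a $b$-coupling with $r_q>r_p$, and fix $\varepsilon>0$. There are constants $c,n_0$ and a polynomial-time map from set cover instances to triples $(d,\lambda,\rho)$ such that $d$ and $1/\lambda$ are polynomially bounded, and $\rho$ and its tasks can be sampled in polynomial time. Moreover, for every $n\ge n_0\log(2/\lambda)$:*

1. *If there is a cover of size at most $k$, then $\mathcal E(D_*)\le r_p+\varepsilon$.*
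2. *From any rational PSD matrix $D$ with $\|D\|_\infty\le b/\lambda$ and $\mathcal E(D)\le r_q-\varepsilon$, a cover of size at most $ck$ can be computed in polynomial time.*

Each hard task has one useful feature and one nuisance feature. If $D$ annihilates the nuisance direction, the inner algorithm predicts $p$. If $D$ leaves that direction almost unpenalized, the inner algorithm uses it to save on the penalty, and its risk rises to about $r_q$ or more. Annihilating the nuisance direction amounts to satisfying a linear equation, and these equations encode set cover. Item 2 restricts only the operator norm, so the lower bound also applies to learners with no trace constraint beyond that.

**Proof of Theorem 1.** (a) Let $D\in\mathfrak D_{\lambda/b}$. On the predictions generated by $\|h\|\le1$, the loss is Lipschitz with constant $2G\sqrt{b/\lambda}$. Symmetrization and contraction over this ball, as in [12], give

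$$|\mathcal E(D)-\hat{\mathcal E}(D)|\le4G\sqrt{\frac b\lambda}\sqrt{\frac{\operatorname{tr}(DC_\rho)}n}\le\frac{4Gb}\lambda\sqrt{\frac{\|C_\rho\|_\infty}n}.\tag{5}$$

Take expectations in Proposition 3 with $D=D_*$. Since $D^{(t)}$ is independent of $Z_t$, the left side becomes $\mathbb E\,\hat{\mathcal E}(\hat D)$. Now apply Eq. (5) to $\hat D$ and $D_*$.

(b) Choose a coupling and $\varepsilon>0$ with $\kappa(r_p+\varepsilon)+\Delta<r_q-\varepsilon$. Run the meta algorithm on the environment of Proposition 4, with polynomially large $n$ and $T$. If a cover of size at most $k$ exists, Markov's inequality shows that $\mathcal E(\hat D)\le r_q-\varepsilon$ with probability at least a positive constant. Apply item 2, and accept only if the result is a cover of size at most $ck$. This decides the gap problem with one-sided error. ∎

## 5 SURROGATE RISK VERSUS EMPIRICAL RISK

### 5.1 Statistical Comparison

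The Projected Stochastic Subgradient Algorithm (PSSA) of [6] uses the square loss and iterates

$$D^{(t+1)}=\operatorname{proj}_{\mathfrak D_\lambda}\Big(D^{(t)}-\frac1{\lambda\sqrt{2t}}\nabla\mathcal L_{Z_t}(D^{(t)})\Big).$$

It returns the average iterate $\bar D_T$. According to [6, Thm. 2], its excess transfer risk tends to zero as $n,T\to\infty$, from any feasible starting point. The next result, proved in Appendix D, refutes this without any complexity assumption.

**Theorem 5 (Lower Bound for PSSA).** *For every $\varepsilon>0$ there are $d,\lambda,n_0$ and an environment with labels in $[0,1]$ such that, for every $n\ge n_0$, PSSA started at $I/(d\lambda)$ satisfies*

$$\mathbb P\big[\mathcal E(\bar D_T)-\mathcal E(D_*)\ge1-\varepsilon\ \text{ for all }T\ge1\big]\ge1-\varepsilon.$$

Thus descending the training error can cost almost 1 in the limit, whereas descending the surrogate costs at most $(\sqrt5-2)/4<0.06$.

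### 5.2 Computational Considerations

The batch bound ([12] and [6, Thm. 6]) does not use convexity and is unaffected. An exact minimizer of the average training error of Ridge Regression attains $(1,1,\Delta)$ for every $\Delta>0$. The constant $(\sqrt5-2)/4$ is therefore entirely a cost of computation.

Access to all datasets at once does not reduce this cost, because Theorem 1(b) applies to batch algorithms too. The choice of solver for the surrogate is also immaterial, as the next result shows. Write $\mathcal F(D)=\mathbb E_{\mu\sim\rho}\mathbb E_{Z\sim\mu^n}\mathcal F_Z(D)$.

**Proposition 6 (Any Surrogate Minimizer).** *If $D\in\mathfrak D_{\lambda/b}$ minimizes $\mathcal F$ on this set up to an error $\eta\in(0,1/4]$, then*

$$\hat{\mathcal E}(D)\le\kappa\,\hat{\mathcal E}(D_*)+\Delta_\ell(b,\kappa)+5\sqrt\eta.$$

The proof is in Appendix E. By Eq. (5), the bound carries over to the transfer risk.

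## 6 CONCLUSION AND FUTURE WORK

Unless NP = RP, the guarantee sought in [6] cannot be attained efficiently for any loss satisfying Assumption 1, even with a constant-factor increase of the trace budget. The best possible guarantee is that of the convex surrogate. The lower bound is a worst-case statement in which $1/\lambda$ grows polynomially with $d$, and it says nothing about fixed $\lambda$. It would be interesting to find the threshold when all tasks share one input distribution, or when $D$ is diagonal, as in multiple kernel learning. Our reduction covers neither case.

# APPENDIX

By item 2 of Assumption 1, we can fix $q_0$ and $\beta_0\in-\partial\ell(q_0,y_0)$ with $c_0:=\beta_0q_0>0$. The *slack atom* has $y=y_0$, $p=0$, $q=q_0$ and $\beta=\beta_0$. Its moments are $P=B=0$ and $Q=c_0$.

## A PROOF of Proposition 2

**Item 1.** By convexity and Eq. (3),

$$r_q-r_p\le B-Q\le\sqrt{PQ/b}-Q\le\frac P{4b}\le\frac1{4b}.\tag{6}$$

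Suppose that $\Delta_\ell(b)\le0$. Let $f=\ell(\cdot,y_0)$. After a reflection we may assume $f'_-(0)\le f'_+(0)<0$ and $q_0>0$. Eq. (3) says that the matrix $\begin{pmatrix}P&\sqrt bB\\\sqrt bB&Q\end{pmatrix}$ is PSD. This matrix and $r_q-r_p$ are linear in the law.

The atom with $p=\epsilon q_0$, $q=q_0$ and $0<\epsilon<1/b$ has $P\ge\epsilon c_0$, $B=\epsilon c_0$ and $Q=c_0$, so it is strictly feasible. Lagrange duality therefore provides $\nu_1,\nu_2\ge0$ and $\theta$ with $\theta^2\le4b\nu_1\nu_2$ such that

$$f(q)-f(p)+\nu_1\alpha p-\theta\beta p+\nu_2\beta q\le0$$

for all $p,q$ and all $\alpha\in-\partial f(p)$, $\beta\in-\partial f(q)$.

Setting $p=0$, dividing by $|q|$ and letting $q\to0$ from each side gives $\nu_2=1$. Setting $q=\theta p$ and using convexity then gives

$$f(p)-(\theta-1)\alpha p\le f(\theta p)\le f(p)-\nu_1\alpha p.$$

Since $\alpha p$ takes both signs near zero, $\theta=1+\nu_1$ and both inequalities are equalities. The condition $\theta^2\le4b\nu_1$ forces $\theta>1$. Hence $f$ is affine on $[p,\theta p]$ for every $p>0$, and so on $(0,\infty)$. Its slope there is negative, contradicting $f\ge0$.

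**Item 2.** Take $y=p=\alpha=1$. Let $(q,\beta)=(1/2,1)$ with probability $1/(2b)$, and $(q,\beta)=(1,0)$ otherwise. Then $P=1$, $B=1/(2b)$ and $Q=1/(4b)$, so Eq. (3) holds. Moreover $r_p=0$ and $r_q=1/(4b)$.

**Item 3.** Let $\sigma=\sqrt{4b^2+1}-2b$, so that $1-\sigma^2=4b\sigma$ and $0<\sigma<1/4$. Put $\theta=(1+\sigma)/2$, so that $\theta/b=2\sigma/(1-\sigma)$. Comparing coefficients verifies the identity

$$(y-q)^2-(y-p)^2+\Big[\frac\theta b(y-p)p-2(y-q)p+\frac1\theta(y-q)q\Big]=\frac{\sigma^2y^2-\big((1+\sigma)p-(1-\sigma)q-\sigma y\big)^2}{1-\sigma^2}.$$

Here $\alpha=2(y-p)$ and $\beta=2(y-q)$. The bracket has expectation $\frac12(\theta P/b-2B+Q/\theta)$, which is nonnegative by Eq. (3). Thus $r_q-r_p\le\sigma^2/(1-\sigma^2)=\sigma/(4b)$.

For equality, put $s=(1+\sigma)(1+\sigma^2)$. Take $y=1$ and a two-valued $p$ with $\mathbb Ep=(1-\sigma)/s$ and $\mathbb Ep^2=(1-2\sigma)/s$. Such a variable exists because its variance $\sigma(1-2\sigma-\sigma^2-2\sigma^3)/s^2$ is positive. Let $q=((1+\sigma)p-\sigma)/(1-\sigma)$, which makes the subtracted square vanish. Then

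$$P=\frac{2\sigma}s,\qquad B=\frac{4\sigma^2}{s(1-\sigma)},\qquad Q=\frac{2\sigma^2(1+\sigma)}{s(1-\sigma)}.$$

So $\theta P/b=B=Q/\theta$. Eq. (3) holds and the bracket has mean zero.

**Item 4.** Take $y=1$ and $p=1-\eta$. Let $q=1/2$ with probability $\eta/b$, and $q=1$ otherwise. Then $P=2\eta(1-\eta)$, $B=\eta(1-\eta)/b$ and $Q=\eta/(2b)$ satisfy Eq. (3), and the risks are as stated. For the last claim choose $\eta=1/(8\kappa b)$. ∎

## B PROOF of Proposition 3

Choose $t\le T$ uniformly, and then a uniform point $(x,y)$ of $Z_t$. Let $(p,\alpha)$ be the prediction and multiplier of $A_D(Z_t)$ at this point, and let $(q,\beta)$ be those of $A_{D^{(t)}}(Z_t)$. With $h_t=h_D(Z_t)$, Eqs. (1) and (2) give

$$P=\frac2T\sum_t\|h_t\|^2,\qquad B=\frac1T\sum_t\langle D^{1/2}g_t,h_t\rangle,\qquad Q=\frac1{2T}\sum_tg_t^\top D^{(t)}g_t.$$

By Cauchy–Schwarz and Eq. (4),

$$bB^2\le\frac P2\cdot\frac bT\sum_tg_t^\top Dg_t\le P\Big(Q+\frac{R_T}2\Big).$$

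Mix this law with the slack atom in proportions $1:\theta$, where $\theta=R_T/(2c_0)$. The result is a $b$-coupling. On the slack atom $\ell(q,y)-\kappa\ell(p,y)\ge-\kappa$, so

$$r_q-\kappa r_p-\theta\kappa\le(1+\theta)\,\Delta_\ell(b,\kappa).$$

The claim follows because $\Delta_\ell(b,\kappa)\le1/4\le\kappa$. ∎

## C PROOF of Proposition 4

Since $r_q>r_p$, Eq. (6) gives $B>Q\ge0$. Eq. (3) then gives $P,Q>0$. Define

$$z=Q/B\in(0,1),\qquad u=q-zp,\qquad K=2z/B.$$

By construction, $\mathbb E[\beta u]=0$.

### C.1 Rational Couplings

**Lemma 7.** *After an arbitrarily small change of $r_p$ and $r_q$, we may assume that $bB^2<PQ$ and that $p$ and $u$ take rational values.*

**Proof.** Adding a little mass on the slack atom makes the inequality strict. Next, replace irrational values of $p$ and $q$ by nearby rationals. The multipliers change little, since the subdifferential of a convex function is continuous at points of differentiability.

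It remains to make $z$ rational. As a function of the weights $\pi_i$ of the atoms, $z=\sum_i\pi_i\beta_iq_i/\sum_i\pi_i\beta_ip_i$. If this function is not locally constant, the intermediate value theorem gives arbitrarily close weights at which it is rational. If it is locally constant, then $\beta_iq_i=z\beta_ip_i$ for every $i$. Some $\beta_ip_i$ is nonzero, so $z=q_i/p_i$ is already rational. ∎

The strict inequality is equivalent to $2/P<K/b$. Fix a rational $\tau$ strictly between these two numbers.

### C.2 A Single Task

Let $e_0$ be the first coordinate vector. For $v\in\mathbb R^d$, let $\mu_v$ be the law of $(pe_0+uv,\ y)$. We rescale the inputs to the unit ball at the end.

**Lemma 8.** *Let $D$ be PSD.*

1. *If $D_{00}=2/P$ and $Dv=0$, then $\mathcal L_{\mu_v}(D)=r_p$.*
2. *If $D_{00}\le K$ and $|v^\top De_0|\ge MD_{00}$, then $\mathcal L_{\mu_v}(D)\ge r_q-O(M^{-1/2})$ as $M\to\infty$. The implied constant depends only on the loss and the coupling.*

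**Proof.** Put $\phi=D^{1/2}e_0$, $\psi=D^{1/2}v$ and $R(w,s)=\mathbb E\,\ell(wp+su,y)$. The inner objective is $R(\langle h,\phi\rangle,\langle h,\psi\rangle)+\|h\|^2$.

In case 1 we have $\psi=0$. The vector $h=P\phi/2$ predicts $p$ and satisfies Eq. (1) with the multipliers $\alpha$.

In case 2, let $h$ be the minimizer, and put $w=\langle h,\phi\rangle$ and $s=\langle h,\psi\rangle$. The subgradient inequality at $q=zp+u$, with $\mathbb E[\beta u]=0$, gives

$$R(w',s')\ge r_q-B(w'-z)\qquad\text{for all }w',s'.\tag{7}$$

If $w\le z$ we are done, so assume $w>z$. Then $\|\phi\|>z$ because $\|h\|\le1$. The hypothesis gives $\|\psi\|\ge M\|\phi\|\ge Mz$.

We construct a competitor to $h$. The vector $h_1=(z/w)h$ has inner products $(z,s_1)$ with $(\phi,\psi)$, where $s_1=zs/w$. By convexity $R(z,s_1)\le1$. By Eq. (7), the convex function $R(z,\cdot)$ attains its minimum $r_q$ at $1$. On each side of $1$ it is constant or tends to infinity. Hence it has a minimizer $s_2$ with $|s_2-s_1|=O(1)$. Set

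$$h_2=h_1+(s_2-s_1)\,\psi/\|\psi\|^2.$$

Then $\|h_2-h_1\|=O(1/M)$, and $h_2$ has inner products $(z+O(1/M),\,s_2)$.

A convex function on $\mathbb R$ is Lipschitz on the unit neighbourhood of each sublevel set. At $(z,s_2)$ the loss of atom $i$ is at most $1/\pi_i$. Hence $h_2$ has risk at most $r_q+O(1/M)$, uniformly in $s_2$. Optimality of $h$ and Eq. (7) now give

$$r_q-B(w-z)+\|h\|^2\le r_q+\frac{z^2}{w^2}\|h\|^2+O(1/M).$$

Using $\|h\|^2\ge w^2/K$ and $B=2z/K$, we obtain $(w-z)^2/K\le O(1/M)$. Substituting in Eq. (7) finishes the proof. ∎

### C.3 A Random Linear Equation

Encoding set cover by linear equations goes back to [2]. Amplification by linear combinations, and hardness of almost satisfiable systems, appear in [9, 10, 11]. We prove the version that we need.

Let the instance have universe $U$ and $N$ sets. Introduce a variable $\xi_{S,e}$ for each set $S$ and each $e\in S$. Let $\mathcal C(\xi)$ be the family of sets $S$ such that $N|\xi_{S,e}|\ge1/2$ for some $e\in S$.

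**Lemma 9.** *Let $\varepsilon\in(0,1)$ and $c=(2/\varepsilon)\log(2/\varepsilon)$. One can sample in polynomial time an affine form $\Lambda(\xi)=\Lambda_0+\langle\Lambda_1,\xi\rangle$, with polynomially bounded integer coefficients, such that:*

1. *If there is a cover of size at most $k$, some $\xi$ with $\|\xi\|^2=|U|$ has $\mathbb P[\Lambda(\xi)=0]\ge1-\varepsilon$.*
2. *If $\mathcal C(\xi)$ is not a cover of size at most $ck$, then $\mathbb P[|\Lambda(\xi)|\ge1/4]\ge1-\varepsilon$.*

**Proof.** Mark each set independently, with a probability in $[\varepsilon/(2k),\varepsilon/k]$ that is a power of two. Fix a power of two $J\ge2/\varepsilon$, and draw independent uniform $a_e,a_{S,e}\in\{1,\dots,J\}$. Define

$$\Lambda(\xi)=\sum_{e\in U}a_e\Big(\sum_{S\ni e}\xi_{S,e}-1\Big)+\sum_{S\text{ marked}}\ \sum_{e\in S}a_{S,e}\,N\xi_{S,e}.$$

For item 1, assign each element to one set of the cover containing it, and let $\xi$ be the indicator of this assignment. Then $\Lambda(\xi)=0$ unless a set of the cover is marked.

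For item 2, suppose first that $\mathcal C(\xi)$ misses an element $e$. Then the coefficient of $a_e$ has absolute value at least $1/2$. Otherwise $|\mathcal C(\xi)|>ck$, and a set of $\mathcal C(\xi)$ is marked except with probability at most $e^{-c\varepsilon/2}=\varepsilon/2$. In that event some $a_{S,e}$ has such a coefficient.

In either case, condition on all the other random choices. The $J$ possible values of $\Lambda(\xi)$ are at least $1/2$ apart, so at most one lies in $(-1/4,1/4)$. ∎

### C.4 Finite Samples

**Lemma 10.** *Let $\mu$ have $m$ atoms with inputs in the unit ball and weights $\pi_i\ge\pi_{\min}$. Let $\mu'$ have the same atoms, with weights satisfying $|\pi'_i/\pi_i-1|\le\eta/2$, where $\eta\le1/2$. For a constant $C$ depending only on $G$, and every PSD $D$,*

$$\big|\mathbb E_{Z\sim(\mu')^n}\mathcal R_{\mu'}(A_D(Z))-\mathcal L_\mu(D)\big|\le C\sqrt\eta+Cm(1+\|D\|_\infty)\,e^{-n\eta^2\pi_{\min}^2/2}.$$

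**Proof.** By Hoeffding's inequality, all empirical frequencies lie within a factor $1\pm\eta$ of the $\pi_i$, except with probability at most $2me^{-n\eta^2\pi_{\min}^2/2}$. On the exceptional event the risk is $O(1+\|D\|_\infty)$ by Assumption 1.

Outside that event, let $\Phi$ be the inner objective for $\mu$, and put $h=h_D(\mu)$ and $\hat h=h_D(Z)$. The empirical objective is within a factor $1\pm\eta$ of $\Phi$ everywhere. Hence $0\le\Phi(\hat h)-\Phi(h)\le4\eta$, and strong convexity gives $\|\hat h-h\|^2\le4\eta$. Both vectors lie in the unit ball, so their risks under $\mu$ differ by at most $4\eta+4\sqrt\eta$. Passing from $\mu$ to $\mu'$ costs a further $O(\eta)$. ∎

### C.5 The Reduction

It suffices to prove the proposition with $5\varepsilon$ in place of $\varepsilon$. Apply Lemma 7, changing each risk by at most $\varepsilon$. Choose a constant integer $M$ for which the error in Lemma 8 is at most $\varepsilon$. Choose an integer $H=O(\sqrt{|U|})$ with $(2/P)(1+|U|/H^2)\le\tau$. A task is obtained by drawing $\Lambda$ and taking $\mu_v$ with

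$$v=4M(\Lambda_0,\,H\Lambda_1).$$

*Completeness.* Take $\xi$ from item 1 of Lemma 9. Put $\omega=(1,\xi/H)$ and $D=(2/P)\omega\omega^\top$. Then $\operatorname{tr}D\le\tau$, $D_{00}=2/P$ and $\langle v,\omega\rangle=4M\Lambda(\xi)$. Since $\mathcal L_{\mu_v}\le1$, Lemma 8 gives $\mathbb E_v\mathcal L_{\mu_v}(D)\le r_p+\varepsilon$.

*Soundness.* Let $D$ be PSD with $\|D\|_\infty\le b\tau$, so that $D_{00}\le K$. If $D_{00}=0$, item 2 of Lemma 8 applies to every $v$. Otherwise define $\xi$ by $De_0=D_{00}(1,\xi/H)$. Then

$$v^\top De_0=4MD_{00}\,\Lambda(\xi).$$

By Lemmas 8 and 9, either $\mathcal C(\xi)$ is a cover of size at most $ck$, or $\mathbb E_v\mathcal L_{\mu_v}(D)\ge r_q-2\varepsilon$.

*Normalization.* Divide all inputs by a polynomially bounded integer $L$, large enough that they lie in the unit ball and $\lambda:=1/(L^2\tau)\le1$. Multiplying $D$ by $L^2$ preserves all predictions. Finally, fix a small constant $\eta$ and replace the weights $\pi_i$ by fixed dyadic weights as in Lemma 10, so that the tasks can be sampled exactly. For $n\ge n_0\log(2/\lambda)$, that lemma shows that $\mathcal E(D)$ is within $\varepsilon$ of $\mathbb E_v\mathcal L_{\mu_v}(D)$ whenever $\|D\|_\infty\le b/\lambda$. Both items follow. ∎

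## D PROOF of Theorem 5

We construct an environment for which the isotropic matrix is a poor strict local minimum, and then show that the iterates stay near it. We work on $\mathcal W=\{W\succeq0:\operatorname{tr}W\le d\}$ and rescale at the end.

### D.1 A Task with Two Points

For a unit vector $v\perp e_1$, let $\nu_v$ be uniform on the labelled points $(\sqrt2(e_1+v),\,1-\zeta)$ and $(\sqrt2v,\,1)$. Let $W_v$ be the $2\times2$ compression of $W$ to the basis $(e_1,v)$. Then $\mathcal L_{\nu_v}(W)=\Psi(W_v)$, where

$$\Psi(S)=\tfrac12\big\|(I+VSV^\top)^{-1}\mathbf y\big\|^2,\qquad V=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\mathbf y=\begin{pmatrix}1-\zeta\\1\end{pmatrix}.$$

Put $A=I+VV^\top$, $r=A^{-1}\mathbf y$ and $s=A^{-1}r$. For $H=\begin{pmatrix}h_1&h\\h&h_2\end{pmatrix}$ and $E=VHV^\top$, the derivatives at $I$ in the direction $H$ are

$$\Psi'=-s^\top Er,\qquad\Psi''=\|A^{-1}Er\|^2+2s^\top EA^{-1}Er.$$

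We have $V^\top A^{-1}V=\frac15\begin{pmatrix}2&1\\1&3\end{pmatrix}$ and $V^\top A^{-2}V=I/5$. For $\zeta=0$ we also have $V^\top r=(1,3)/5$ and $V^\top s=(0,1)/5$, so

$$125\,\Psi''=h_1^2+2h_1h_2+27h_2^2+24h^2+h(10h_1+24h_2).\tag{8}$$

At $(h_1,h,h_2)=(-5,1,0)$ this equals $-1$. After rescaling the inputs, this is a counterexample to the convexity asserted in [6, Prop. 1].

On the other hand, averaging Eq. (8) over $\pm h$ leaves a positive definite form. Fix $\zeta>0$ small enough that the averaged form stays positive definite and

$$g_1:=\partial_{11}\Psi(I)=\zeta(1-2\zeta)/25>0,\qquad g_2:=-\partial_{22}\Psi(I)>0.$$

This is possible since $g_2=3/25$ at $\zeta=0$.

### D.2 A Poor Local Minimum

Let $a=d^{-1/2}$. With probability $\delta$, the environment draws $\nu_v$ with $v$ uniform on the unit sphere of $e_1^\perp$. Otherwise it draws the point mass at $(\sqrt a\,e_1,1)$. Its population objective is

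$$F(W)=(1-\delta)(1+aW_{11})^{-2}+\delta\,\mathbb E_v\Psi(W_v).$$

Define $\delta\in(0,1)$ by

$$\delta\Big(g_1+\frac{g_2}{d-1}\Big)=(1-\delta)\frac{2a}{(1+a)^3}.$$

Then $\delta\le2a/g_1$ and $\nabla F(I)=-\delta g_2I/(d-1)$. In particular $\langle\nabla F(I),W-I\rangle\ge0$ on $\mathcal W$.

The Hessian of $F$ at $I$ is positive definite. Indeed, the first term is convex, the symmetry $v\mapsto-v$ averages over $\pm h$, and a symmetric matrix whose compressions all vanish is zero. Hence there are $r_0\in(0,1]$ and $c>0$ such that

$$\langle\nabla F(W),W-I\rangle\ge c\|W-I\|^2\qquad\text{for }W\in\mathcal W,\ \|W-I\|\le r_0.\tag{9}$$

For every $n$, the point-mass tasks alone give transfer risk at least $(1-\delta)(1+2a)^{-2}$ on this ball. At $W=de_1e_1^\top$ all predictions lie in $[0,1]$, so the transfer risk is at most $\delta+1/d$. Fix $d$ so large that the difference is at least $1-\varepsilon$.

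### D.3 The Iterates Do Not Escape

Multiply the inputs by $\sqrt{d\lambda}$, which places them in the unit ball when $\lambda\le1/(4d)$. In the variable $W=d\lambda D$, PSSA is projected stochastic gradient descent on $\mathcal W$ for the unscaled environment. It starts at $W_1=I$ and has steps $\eta_t=d^2\lambda/\sqrt{2t}$.

For a two-point task, $\mathcal L_Z(W)$ is a smooth function of $W$, $v$ and the empirical frequency of the first point, which range over a compact set. For the point mass it does not depend on $Z$. Hence the stochastic gradients $U_t$ are bounded by a constant $\Gamma$, and their mean tends to $\nabla F$ uniformly as $n\to\infty$. By Eq. (9) there are $c_1>0$ and $n_0$, independent of $\lambda$, such that for $n\ge n_0$,

$$\mathbb E\big[\langle U_t,W_t-I\rangle\mid W_t\big]\ge c_1\qquad\text{whenever }r_0/2\le\|W_t-I\|\le r_0.$$

Take $\lambda$ so small that $\eta_1\Gamma\le r_0/4$ and $\eta_1\Gamma^2\le c_1$. Put $X_t=\|W_t-I\|^2$. Since projection is nonexpansive,

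$$X_{t+1}-X_t\le-2\eta_t\langle U_t,W_t-I\rangle+\eta_t^2\Gamma^2.$$

In the annulus, the right side has conditional mean at most $-c_1\eta_t$ and lies in an interval of length $4\eta_t\Gamma$. Fix a time $j$ and set $\theta_j=c_1/(2\Gamma^2\eta_j)$. By Hoeffding's lemma, $(e^{\theta_jX_t})_{t\ge j}$ is a supermartingale until the iterates leave the annulus.

To leave the ball, the iterates must at some time $j$ have distance in $[r_0/2,3r_0/4]$ from $I$, and then exceed $r_0$ before falling below $r_0/2$. By the maximal inequality and a union bound, the probability of ever leaving is at most

$$\sum_{j\ge1}e^{-7\theta_jr_0^2/16}=\sum_{j\ge1}e^{-c_2\sqrt j/\lambda},$$

where $c_2>0$ does not depend on $\lambda$ or $n$. This is at most $\varepsilon$ for small $\lambda$. The ball is convex, so on the complementary event it contains every average iterate. ∎

## E PROOF of Proposition 6

Let $N(D)=\mathcal F(D)-\hat{\mathcal E}(D)\in[0,1]$ be the mean penalty. Keeping the predictors fixed shows that $\mathcal F(sD)\le\mathcal F(D)+(1/s-1)N(D)$ for every $s>0$.

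Let $D'\in\mathfrak D_{\lambda/b}$ minimize $\mathcal F$ up to an error $\eta'$, and put $\theta=\sqrt\eta\le1/2$. The matrix $\frac12[(1-\theta)D+(1+\theta)D']$ is feasible, so convexity of $\mathcal F$ gives

$$0\le\eta+\eta'+\frac\theta{1-\theta}N(D)-\frac\theta{1+\theta}N(D').$$

Hence $N(D')-N(D)\le(\eta+\eta')/\theta+3\theta$. Since $\mathcal F(D)\le\mathcal F(D')+\eta$, it follows that

$$\hat{\mathcal E}(D)\le\hat{\mathcal E}(D')+5\sqrt\eta+\eta'/\sqrt\eta.$$

Take $D'$ to be the output of Algorithm 1. Eq. (4) and convexity of $\mathcal F_Z$ give $\mathbb E\,\eta'\le R_T/4$. Take expectations, apply Proposition 3 with comparator $D_*$, and let $T\to\infty$. ∎
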